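# THE BEST CONSTANT IN THE KLAASSEN–VAN ZWET INEQUALITY WITHOUT SUFFICIENCY OR ORTHOGONALITY

Claude

*Autonomous unpublished manuscript*

A real parameter is estimated from $N\ge2$ i.i.d. observations whose law also depends on an arbitrary nuisance parameter. Klaassen and van Zwet increased the Cramér–Rao bound by $N^{-1}$ times the integrated mean square error of an estimator of the normalized score function. They assumed that the score has conditional mean zero given a statistic that is sufficient for the nuisance parameter. We remove this assumption and find the exact price of doing so.

For unbiased estimators, under the regularity conditions of the Cramér–Rao inequality alone, the bound holds if the score is estimated from $M\ge N$ observations and the added term is divided by an explicit constant $K(N,M)$. This constant equals $N-1+1/N$ for $M=N$, and it equals $1$ exactly when $M\ge 2N-1$. For every $N$ and $M$ it is the smallest constant valid in all models, and for $M<N$ there is none. Biased estimators require a correction of order $1/(NM)$. We also give a version for truncated loss that needs neither moments nor differentiability.

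KEY WORDS & PHRASES: Cramér–Rao inequality, efficient influence function, jackknife, secret sharing, semiparametric models.

## 1. AN INEQUALITY FOR GENERAL MODELS.

Let $X_1,X_2,\ldots$ be i.i.d. real random variables with density $f(\cdot;\eta,\theta)$ relative to a σ-finite measure $\mu$. Here $\theta$ lies in an open set $\Theta\subset\mathbb R$, and $\eta$ lies in a set $H$ on which no structure is imposed. Fix $N\ge2$ and an estimator $T_N=T_N(X_1,\ldots,X_N)$ of $\theta$. The symbols $P$, $E$, $\sigma^2$ and the norm $\|h\|^2=\int h^2f\,d\mu$ refer to the point $(\eta,\theta)$ under discussion. An estimator of a function, based on $M$ observations, is a measurable map $\hat J(x)=\hat J(x;X_1,\ldots,X_M)$. It may depend on the model and on $\theta$, but not on $\eta$.

By the *regularity conditions* we mean those of Klaassen and van Zwet (1984):

- For every $\eta$, the map $\theta\mapsto f^{1/2}$ is differentiable in $L^2(\mu)$ with derivative $\frac12\tau f^{1/2}$, and $I=\|\tau\|^2>0$.
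- The mean $\chi=\chi(\eta,\theta)=ET_N$ is finite. If $ET_N^2<\infty$ at $(\eta,\theta)$, then $T_N^2$ is uniformly integrable under $(\eta,\theta')$ for $\theta'$ near $\theta$.

We consider only points where $ET_N^2<\infty$. Formulas (2.7) and (2.8) of their paper state that, under these conditions,

$$E\tau(X_1)=0,\qquad \dot\chi=\frac{\partial\chi}{\partial\theta}=E\,T_N\sum_{i=1}^N\tau(X_i).\tag{1.1}$$

The function to be estimated may be any $J=J(\cdot;\eta,\theta)$ with $\|J\|<\infty$ for which

$$EJ(X_1)=0,\qquad \operatorname{Cov}(T_N-S_N,S_N)=0,\qquad\text{where } S_N=\frac1N\sum_{i=1}^NJ(X_i).\tag{1.2}$$

For such a function

$$\sigma^2(T_N)=\frac{\|J\|^2}{N}+\sigma^2(T_N-S_N).\tag{1.3}$$

Two choices are of special interest. By (1.1) we may take $J=\dot\chi\tau/I$, and then $\|J\|^2/N$ is the Cramér–Rao bound. For the second choice, let $T_N$ be unbiased and consider score functions for $\eta$ along paths that satisfy the regularity conditions. Let $\tau^*$ be $\tau$ minus its projection on their closed linear span, and suppose $\|\tau^*\|>0$. Applying (1.1) along these paths shows that the efficient influence function $J=\tau^*/\|\tau^*\|^2$ satisfies (1.2).

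Averaging $T_N$ over permutations of its arguments preserves $\chi$ and (1.2) and cannot increase the variance. We therefore take $T_N$ to be symmetric.

Let $\psi(X_1;\theta)$ be sufficient for $\eta$ when $\theta$ is fixed, and write

$$\Pi h(x)=E\big(h(X_1)\mid\psi(X_1;\theta)=\psi(x;\theta)\big),$$

using a conditional distribution that does not depend on $\eta$. This is no restriction on the model: $\psi(x;\theta)=x$ is always allowed, and then $\Pi$ is the identity. For functions of several variables, $\Pi_i$ denotes $\Pi$ acting on the $i$-th one.

Suppose that $M\ge N$ observations are available. If $T_N-\chi$ were equal to $S_N$, we could average $T_N$ over all subsamples of size $N$ and read off $J(x)$ from the effect of adding one observation at $x$. This suggests a jackknife pseudo-value (Tukey (1958)) as an estimator of $J$. Define

$$G(x)=\binom M{N-1}^{-1}\sum_{|B|=N-1}(\Pi_1\cdots\Pi_{N-1}T_N)(X_B,x),\qquad U=\binom MN^{-1}\sum_{|A|=N}(\Pi_1\cdots\Pi_NT_N)(X_A),$$

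where $A,B\subset\{1,\ldots,M\}$ and $X_A=(X_i)_{i\in A}$. Put

$$\hat J_1=N(G-\Pi G),\qquad \hat J_2=N\,\Pi G-(N-1)U-\chi,\qquad \tilde J_2=\frac{MN}{M+1}(\Pi G-U).\tag{1.4}$$

The functions $\hat J_1$ and $\tilde J_2$ are always estimators. So is $\hat J_2$ if $\chi$ does not depend on $\eta$, and in particular if $T_N$ is unbiased. Finally, let

$$K=K(N,M)=\max_{1\le k\le N}K_k,\qquad K_k=\frac{k(M-1)+1}{N}\,\binom Nk\Big/\binom Mk .\tag{1.5}$$

Then $K\ge K_1=1$, and

$$K=1\iff M\ge2N-1,\qquad K(N,N)=N-1+\frac1N .\tag{1.6}$$

If $N\to\infty$ and $M/N\to\lambda>1$, then $K\to\max_{k\ge1}k\lambda^{1-k}$. If $M/N\to1$, then $K\to\infty$.

**THEOREM 1.1.** *Let $M\ge N\ge2$. At every $(\eta,\theta)$ where $ET_N^2<\infty$ and (1.2) holds,*

$$\sigma^2(T_N)\ge\frac{\|J\|^2}N+\frac1NE\|\hat J_1-(J-\Pi J)\|^2+\frac1{NK}E\|\hat J_2-\Pi J\|^2,\tag{1.7}$$

*and*

$$E\|\hat J_2-\Pi J\|^2\ge E\|\tilde J_2-\Pi J\|^2-\frac{\|\Pi J\|^2}{M+1}.\tag{1.8}$$

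Theorem 1.1 of Klaassen and van Zwet (1984) assumes that $\Pi\tau=0$. Their bound consists of the first two terms on the right of (1.7), with $M=N$ and $J=\dot\chi\tau/I$. Klaassen, van der Vaart and van Zwet (1988) treated the non-orthogonal case, with an added term for estimating a multiple of the conditional score $\tau-\Pi\tau$. If sufficiency gives no reduction of the data, the conditional score is zero. The last term of (1.7) accounts for the remaining component $\Pi J$, so that all of $J$ enters the bound in every model.

For biased $T_N$ one combines (1.7) with (1.8). If $\psi(x;\theta)=x$, then $\tilde J_2$ is computed from $T_N$ and the data alone, without knowledge of $\theta$. For unbiased $T_N$ the result takes a simpler form.

**COROLLARY 1.1.** *Let $M\ge N\ge 2$ and fix $\theta$. Suppose that for all $\eta$ the estimator $T_N$ is unbiased, has finite variance and satisfies (1.2). Then $\hat J=\hat J_1+\hat J_2$ satisfies*

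$$\sigma^2(T_N)\ge\frac{\|J\|^2}{N}+\frac1{NK}E\|\hat J-J\|^2\qquad\text{for all }\eta.\tag{1.9}$$

*If moreover $N\sigma^2(T_N)\le(1+\varepsilon)\|J\|^2$ for some $\varepsilon>0$ and all $\eta$, then*

$$E\Big\|\frac{\hat J}{1+K\varepsilon}-J\Big\|^2\le\Big(1+\frac1{K\varepsilon}\Big)^{-1}\|J\|^2\qquad\text{for all }\eta.\tag{1.10}$$

Thus an unbiased estimator with efficiency at least $e$ throughout $H$ yields an estimator of $J$, from $2N-1$ observations, with relative risk at most $1-e$.

One might expect that $K$ reflects only a weakness of the jackknife, and that an estimator tailored to the model would do better. One might also hope to restore the constant $1$ at $M=N$ by imposing the orthogonality condition

$$\int\tau(x;\eta,\theta)f^{1/2}(x;\eta,\theta)f^{1/2}(x;\eta',\theta)\,d\mu(x)=0\qquad\text{for all }\eta,\eta',\theta.\tag{1.11}$$

According to theorem 1.2 of Klaassen and van Zwet (1984), this works when a completeness assumption is added. Without such an assumption, neither improvement is possible.

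**THEOREM 1.2.** *Let $N\ge2$, $M\ge1$ and $\varepsilon>0$. Put $K=\infty$ if $M<N$. Put $\Lambda=1$ if $M\ge2N-1$, and $\Lambda=1+1/M$ otherwise. For every*

$$0<\omega<\Big(\Lambda+\frac1{K\varepsilon}\Big)^{-1}\tag{1.12}$$

*there exist a model with finite sample space, finite $H$ and $\Theta=(-\theta_0,\theta_0)$, and an estimator $T_N$, with the following properties.*

1. *The regularity conditions and (1.11) hold, and $ET_N=\theta$ for all $(\eta,\theta)$.*
2. *At $\theta=0$ we have $NI\sigma^2(T_N)\le1+\varepsilon$ for all $\eta$.*
3. *At $\theta=0$, every estimator $\hat J$ of $J=\tau/I$ based on $M$ observations has $E\|\hat J-J\|^2>\omega\|J\|^2$ for some $\eta$.*

If $0<K'<K$, then $\omega=K'\varepsilon$ satisfies (1.12) for small $\varepsilon$. Hence (1.9) becomes false when $K$ is replaced by $K'$, whichever estimator $\hat J$ is used. So (1.5) is the best constant for all $M\ge N$, and no finite constant works for $M<N$. The bound (1.10) is best possible for every $\varepsilon$ when $M\ge2N-1$. For smaller $M$ it is best possible up to the term $1/M$ in $\Lambda$. These statements concern the class of all models; a particular model may admit a better constant.

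The two theorems also bear on the conjecture of Bickel (1982) that efficient estimation requires consistent estimation of the score. Consider regular models that may vary with $N$, and unbiased estimators whose efficiency tends to one uniformly in $\eta$. If $M/N\to\lambda>1$, then $J$ can be estimated with relative risk tending to zero uniformly. If $M/N\to1$, the minimax relative risk can tend to $1$, which is the relative risk of the estimator $\hat J=0$.

The closest earlier result for general models is that of Klaassen (1987). He proved that the influence function of a locally asymptotically linear estimator can be estimated consistently, and he gave a converse. That result is qualitative, but it does not require $T_N$ to have a variance. A finite sample bound is available without moments too, if the loss is truncated. In the next theorem we assume neither regularity, nor symmetry of $T_N$, nor (1.2).

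**THEOREM 1.3.** *Let $N\ge2$ and let $T_N$ be measurable. There is an estimator $\hat J$ based on $2N-1$ observations, determined by $T_N$ and $\theta$ alone, such that for every $\eta$, every real measurable $J$ and all $t,c>0$,*

$$E\int\min\{(\hat J-J)^2,c^2\}f\,d\mu\le64t^2+8c^2P\big(N^{1/2}|T_N-\theta-S_N|>t\big).\tag{1.13}$$

In particular, if $N^{1/2}(T_N-\theta-S_N)=O_P(r_N)$, then $\hat J(X_{2N})-J(X_{2N})=O_P(r_N)$, and uniformity in $\eta$ carries over. To see this, take $t=ar_N$ and $c=a^2r_N$ with $a$ large. We do not claim that the constants in (1.13) are optimal.

An asymptotically exact relation between second order risk and score estimation was obtained by Dalalyan, Golubev and Tsybakov (2006) for a shift in Gaussian white noise. Our results concern fixed sample sizes and arbitrary i.i.d. models.

The proof of theorem 1.1 combines the conditional projection argument of Klaassen and van Zwet with the decomposition of Hoeffding (1948), which Efron and Stein (1981) applied to the jackknife. Fitting an additive function to resampled values of a statistic is familiar from variance estimation; see Peng, Mentch and Stefanski (2021). In theorem 1.3 we make this fit with a variant of the least median of squares method of Rousseeuw (1984). The models in theorem 1.2 use additive secret sharing. The idea that any $N$ parties should disclose one function value and nothing more comes from the ad hoc protocols studied by Beimel, Ishai and Kushilevitz (2017).

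Section 2 contains the proofs. Section 3 shows that the normal family already requires nearly $2N$ observations.

## 2. PROOFS OF THE THEOREMS.

We first verify the properties of $K$. If $M\ge2N-1$ and $1\le k<N$, then

$$\frac{K_{k+1}}{K_k}=\frac{(k+1)(M-1)+1}{k(M-1)+1}\cdot\frac{N-k}{M-k}\le2\cdot\frac12,$$

so $K=K_1=1$. If $N\le M\le2N-2$, then

$$K_2=\frac{(N-1)(2M-1)}{M(M-1)}>\frac{2(N-1)}M\ge1.$$

For $M=N$ the maximum is attained at $k=N$. The limits follow because $K_k\le k(N/M)^{k-1}$, and $K_k\to k\lambda^{1-k}$ for fixed $k$ when $M/N\to\lambda\ge1$.

**Proof of theorem 1.1.** Put

$$R=T_N-\chi-S_N,\qquad R^\circ=\Pi_1\cdots\Pi_NR,\qquad \Delta_i=(1-\Pi_i)\prod_{j\ne i}\Pi_j\,R .$$

The $\Pi_i$ are commuting orthogonal projections. Hence $R^\circ,\Delta_1,\ldots,\Delta_N$ are projections of $R$ on mutually orthogonal subspaces, and by symmetry

$$ER^2\ge N\,E\Delta_N^2+E(R^\circ)^2.\tag{2.1}$$

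The operator defining $\Delta_N$ maps $\chi+S_N$ to $N^{-1}(J-\Pi J)(X_N)$. Therefore $\hat J_1(x)-(J-\Pi J)(x)$ is the average of $N\Delta_N(X_B,x)$ over the sets $B$ of size $N-1$. By Jensen's inequality,

$$E\|\hat J_1-(J-\Pi J)\|^2\le N^2E\Delta_N^2.\tag{2.2}$$

For a symmetric function $h$ of $N$ variables, let $U_nh$ be the average of $h(X_A)$ over the $N$-subsets of $\{1,\ldots,n\}$. Set $\Psi h=(M+1)U_{M+1}h-MU_Mh$. Separating the subsets that contain $M+1$ gives, for $T^\circ=\Pi_1\cdots\Pi_NT_N$,

$$(M+1)U_{M+1}T^\circ=N\,\Pi G(X_{M+1})+(M+1-N)U.\tag{2.3}$$

Now $R^\circ=T^\circ-\chi-N^{-1}\sum_i\Pi J(X_i)$. The operator $\Psi$ preserves constants and maps the last average to $\Pi J(X_{M+1})$. It follows that

$$(\hat J_2-\Pi J)(X_{M+1})=\Psi R^\circ .\tag{2.4}$$

Write the Hoeffding decomposition of $R^\circ$ as $\sum_{k=1}^N\sum_{|B|=k}h_k(X_B)$, with degenerate kernels $h_k$. Let $V_k=\binom NkEh_k^2$. Then $E(R^\circ)^2=\sum_kV_k$ and

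$$E(U_nR^\circ)^2=\sum_{k=1}^NV_k\binom Nk\Big/\binom nk .$$

The conditional expectation of $U_MR^\circ$ given the unordered sample $X_1,\ldots,X_{M+1}$ is $U_{M+1}R^\circ$. Using also $(M+1)/\binom{M+1}k=(M+1-k)/\binom Mk$, we obtain

$$\begin{aligned}E(\Psi R^\circ)^2&=M^2E(U_MR^\circ)^2-(M^2-1)E(U_{M+1}R^\circ)^2\\&=\sum_{k=1}^NV_k\{M^2-(M-1)(M+1-k)\}\binom Nk\Big/\binom Mk\\&=N\sum_{k=1}^NK_kV_k\ \le\ NK\,E(R^\circ)^2 .\end{aligned}\tag{2.5}$$

Inequality (1.7) follows from (1.3), (2.1), (2.2), (2.4) and (2.5).

Next, (2.3) shows that $\tilde J_2(X_{M+1})=M(U_{M+1}-U_M)T^\circ$. With $Y=M(U_{M+1}-U_M)R^\circ$ we thus have

$$(\tilde J_2-\Pi J)(X_{M+1})=Y-\frac1{M+1}\sum_{i=1}^{M+1}\Pi J(X_i),\qquad \Psi R^\circ=Y+U_{M+1}R^\circ .$$

The variable $Y$ is orthogonal to every square integrable symmetric function of $X_1,\ldots,X_{M+1}$. Hence $E\|\tilde J_2-\Pi J\|^2=EY^2+\|\Pi J\|^2/(M+1)$ and $EY^2\le E(\Psi R^\circ)^2$. This proves (1.8). ∎

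**Proof of corollary 1.1.** For a fixed sample, the two errors in (1.7) lie in the kernel and in the range of $\Pi$, respectively. They are therefore orthogonal, and (1.9) follows because $K\ge1$.

We have $\hat J=NG-(N-1)U-\chi$, so that $E\hat J(x)=N\{E(T_N\mid X_N=x)-\chi\}$. By symmetry and (1.2),

$$E\int\hat JJf\,d\mu=N\operatorname{Cov}(T_N,S_N)=\|J\|^2 .$$

Thus for every constant $a$,

$$E\|a\hat J-J\|^2=(1-a)^2\|J\|^2+a^2E\|\hat J-J\|^2\le\{(1-a)^2+a^2K\varepsilon\}\|J\|^2 .$$

The choice $a=1/(1+K\varepsilon)$ gives (1.10). ∎

**Proof of theorem 1.2.** Let $n=M+1$. The integrated risk of $\hat J$ is its mean square error as a predictor of $J(X_n)$ from $X_1,\ldots,X_n$. We shall build a model in which these $n$ observations disclose essentially nothing beyond the values of $T_N$ on their $N$-subsets. We begin with the prediction problem that then remains.

*Step 1: a linear problem.* If $N\le M\le2N-2$, choose $k$ with $K_k=K$. Otherwise take $k=1$. Choose $\varepsilon_0\in(0,\varepsilon)$ for which (1.12) still holds, and put $\rho=N\varepsilon_0/\binom Nk$.

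Let $\pi_t$ be the distribution on $\mathbb Z$ with weights proportional to $\exp\{-i^2/(2t^2)\}$. Take independent variables $\xi_i\sim\pi_t$ for $1\le i\le n$, and $\zeta_B\sim\pi_{t\sqrt\rho}$ for the $k$-subsets $B$ of $\{1,\ldots,n\}$. Suppose that $\xi_n$ is to be predicted from the vector $\mathbf F$ with components

$$F_A=\sum_{i\in A}\xi_i+\sum_{B\subset A,\,|B|=k}\zeta_B,\qquad A\subset\{1,\ldots,n\},\ |A|=N.\tag{2.6}$$

This vector is empty if $n<N$. Let $r_\infty=E\,\sigma^2(\xi_n\mid\mathbf F)$ be the smallest mean square error.

We bound $r_\infty$ by the shift argument of Bobrovsky and Zakai (1976). Let $(\beta,\gamma)$ be a nonzero integer vector in the kernel of the linear map (2.6). Write $\pi$ for the joint probability function of $(\xi,\zeta)$, and put $\mathcal L=\pi(\xi+\beta,\zeta+\gamma)/\pi(\xi,\zeta)$. For $Y=E(\xi_n\mid\mathbf F)-\xi_n$, a shift of the summation variable gives $EY(\mathcal L-1)=\beta_n$. Completing the square gives

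$$E\mathcal L^2=\exp\{(|\beta|^2+|\gamma|^2/\rho)/t^2\}.$$

Since $\beta_n^2\le r_\infty(E\mathcal L^2-1)$ by the Cauchy–Schwarz inequality,

$$\liminf_{t\to\infty}\frac{r_\infty}{t^2}\ge\frac{\beta_n^2}{|\beta|^2+|\gamma|^2/\rho}.\tag{2.7}$$

If $M<N$, take $\beta=(-1,\ldots,-1,M)$ and $\gamma=0$. The right side of (2.7) is then $1/\Lambda$.

If $M\ge N$, put $D=k(M-1)+1$, $w_n=D$ and $w_i=-(k-1)$ for $i\le M$. Take

$$\beta_i=\binom{N-1}{k-1}w_i,\qquad\gamma_B=-\sum_{i\in B}w_i .$$

Each $i\in A$ belongs to $\binom{N-1}{k-1}$ of the $k$-subsets of $A$, so this vector lies in the kernel. Because $D\ge(k-1)M$, and $k=1$ when $M\ge 2N-1$,

$$|\beta|^2/\beta_n^2=1+M(k-1)^2/D^2\le\Lambda .$$

Because $D-(k-1)^2=k(M-k+1)$,

$$|\gamma|^2=\binom M{k-1}k^2(M-k+1)^2+\binom Mkk^2(k-1)^2=k^2\binom MkD .$$

It follows that

$$\frac{|\gamma|^2}{\rho\beta_n^2}=\frac{N\binom Mk}{\varepsilon_0\binom NkD}=\frac1{K\varepsilon_0}.$$

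In all cases, then, the right side of (2.7) exceeds $\omega$.

The variances $v_1$ of $\pi_t$ and $v_2$ of $\pi_{t\sqrt\rho}$ are asymptotic to $t^2$ and $\rho t^2$, by convergence of Riemann sums. We may therefore fix $t$ such that

$$r_\infty>\omega v_1,\qquad\varepsilon_1:=\binom Nk\frac{v_2}{Nv_1}<\varepsilon.\tag{2.8}$$

Let $r_C$ be the smallest risk in the same problem under the loss $\min\{(d-\xi_n)^2,C\}$. Then $r_C\uparrow r_\infty$ as $C\to\infty$. Indeed, given $\mathbf F$, nearly optimal values $d_C$ remain bounded, since otherwise their conditional risks would be unbounded by Fatou's lemma. Along a convergent subsequence, the same lemma bounds the limiting conditional risk below by $\sigma^2(\xi_n\mid\mathbf F)$. Monotone convergence gives the claim. Fix $C$ with

$$r_C>\omega v_1.\tag{2.9}$$

*Step 2: the nuisance parameter.* Let $\delta\in(0,1)$ be small and let $L$ be a large integer. A *label* is a triple

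$$z=(u,e,j)\in\{1,\ldots,L\}\times\{-1,1\}\times\{1,2,3,4\}.$$

Put $s(z)=1,-1,0,0$ for $j=1,2,3,4$, respectively. Let $\mathcal A$ be the family of sets of $N$ labels with distinct first coordinates. Let $b$ be an integer-valued function on $\{1,\ldots,L\}$, and $g$ an integer-valued function on its $k$-subsets. For $A\in\mathcal A$ define

$$F(A)=\sum_{z\in A}s(z)b(u(z))+\sum_{B\subset A,\,|B|=k}g(u(B))\prod_{z\in B}e(z).\tag{2.10}$$

Write $\overline{b^2}$ and $\overline{g^2}$ for the averages of $b^2$ and $g^2$ over their domains. Call $(b,g)$ *typical* if

$$(1-\delta)v_1\le\overline{b^2}\le(1+\delta)v_1,\qquad\overline{g^2}\le(1+\delta)v_2 .$$

Choose $L$ so large that each of the following events has probability at least $1-\delta$:

- $(b,g)$ is typical, when its values are drawn independently from $\pi_t$ and $\pi_{t\sqrt\rho}$, respectively;
- $\max(n,N)$ independent uniform draws from $\{1,\ldots,L\}$ are distinct.

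There are finitely many typical pairs. Choose an odd integer $q$ with $|F(A)|<q/2$ for all of them and all $A\in\mathcal A$. Choose an integer $m$ with $3n(\delta m)^{-1/2}\le\delta$.

To each label $z$ we attach a *message* $y_z=(c_z,\kappa_z)$ in the finite set

$$\mathcal Y=(\mathbb Z/q\mathbb Z)^{\mathcal A}\times\{1,\ldots,m\}.$$

We call the $c_z(A)$ its shares and $\kappa_z$ its key. Let $H$ be the finite set of all $\eta=(b,g,(y_z)_z)$ for which $(b,g)$ is typical and

$$\sum_{z\in A}c_z(A)\equiv F(A)\pmod q\qquad\text{for all }A\in\mathcal A.\tag{2.11}$$

*Step 3: the observations.* A message $y$ can be sent through either of two channels.

- The *open* channel returns $y$ with probability $1-\delta$, and a blank otherwise.
- The *masked* channel returns a random subset of $\mathcal Y$. This subset contains $y$, and contains each other element independently with probability $\delta$.

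Let $Q_0$ be the law of a random subset $W\subset\mathcal Y$ that contains every element independently with probability $\delta$. The masked output has density $\delta^{-1}1_{\{y\in W\}}$ with respect to $Q_0$. Consequently, in both channels the Hellinger affinity $\sum\sqrt{pp'}$ between the output laws of two different messages equals $\delta$.

For $\eta\in H$ put

$$v=N^2(1-\delta)\overline{b^2},\qquad\alpha_\eta(u)=\frac{N\sqrt{1-\delta}\;b(u)}{2v}.$$

For $|\theta|<\theta_0$ define

$$a_{1,2}(\theta,\alpha)=\frac{\sqrt{1-\delta}\pm\theta\alpha}{\sqrt2},\qquad a_{3,4}(\theta,\alpha)=\frac{\sqrt{\delta-\theta_0^2\alpha^2}\pm\alpha\sqrt{\theta_0^2-\theta^2}}{\sqrt2}.$$

Here $\theta_0>0$ is so small that these numbers are real and positive for each of the finitely many values $\alpha=\alpha_\eta(u)$. Direct calculation gives

$$\sum_{j=1}^4a_j^2=1,\qquad\sum_{j=1}^4\frac{\partial a_j(\theta,\alpha)}{\partial\theta}\,a_j(\theta,\alpha')=\theta\alpha\alpha'-\theta\alpha\alpha'=0.\tag{2.12}$$

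One observation is generated as follows. Draw $u$ and $e$ independently and uniformly, and then draw $j$ with probability $a_j^2(\theta,\alpha_\eta(u))$. Send $y_{(u,e,j)}$ through the open channel. Independently, send each of the three messages $y_{(u,e,j')}$ with $j'\ne j$ through a masked channel. The observation consists of the label $z=(u,e,j)$ and the four outputs. The sample space is finite, so we may regard it as a subset of $\mathbb R$ with counting measure.

For fixed $\eta$ the support does not depend on $\theta$, and $f^{1/2}$ is smooth in $\theta$. Its derivative is not zero, because $b\ne0$. Thus the regularity conditions hold for every estimator.

Given the label, the affinity between the laws of the four outputs under $\eta$ and $\eta'$ is $\delta^{d}$, where $d$ counts the $j'\in\{1,2,3,4\}$ for which the messages at $(u,e,j')$ differ. This number does not depend on $j$. Summing first over the outputs and then over $j$, we obtain (1.11) from (2.12).

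At $\theta=0$ the score function is $2s(z)\alpha_\eta(u)/\sqrt{1-\delta}=Ns(z)b(u)/v$. Hence, at this point,

$$I=1/v,\qquad J=Ns(z)b(u),\qquad\|J\|^2=v.\tag{2.13}$$

*Step 4: the estimator.* Let $z_i=(u_i,e_i,j_i)$ be the label of $X_i$. Let $\mathcal E$ be the event that $u_1,\ldots,u_N$ are distinct and none of the $N$ open outputs is blank. Its probability $p$ does not depend on $(\eta,\theta)$, and $p\ge(1-\delta)^{N+1}$. On $\mathcal E$, the observations determine $F(\{z_1,\ldots,z_N\})$, by (2.11) and the choice of $q$. Therefore

$$T_N=p^{-1}1_{\mathcal E}\,F(\{z_1,\ldots,z_N\})$$

is a symmetric statistic.

The signs $e_i$ are independent of the $u_i$, the $j_i$ and $\mathcal E$, so the second sum in (2.10) contributes nothing to $ET_N$. The event $\mathcal E$ is independent of each single label, and $E(s(z)\mid u)=2\sqrt{1-\delta}\,\theta\alpha_\eta(u)$. Hence

$$ET_N=N\,E\,s(z_1)b(u_1)=\theta,$$

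which completes the proof of property 1.

At $\theta=0$, given the $u_i$ and $\mathcal E$, the variables $s(z_i)$ and $e_i$ are independent and centered, with variances $1-\delta$ and $1$. The terms of (2.10) are then orthogonal, and

$$\sigma^2(T_N)=p^{-1}\Big\{N(1-\delta)\overline{b^2}+\binom Nk\overline{g^2}\Big\}.$$

By typicality and (2.13),

$$NI\sigma^2(T_N)\le(1-\delta)^{-N-1}\Big\{1+\frac{1+\delta}{(1-\delta)^2}\,\varepsilon_1\Big\}.$$

In view of (2.8), property 2 holds for all sufficiently small $\delta$.

*Step 5: the risk of an arbitrary $\hat J$.* Let $\theta=0$. Consider the event that $u_1,\ldots,u_n$ are distinct and that all $j_i\in\{1,2\}$. Its probability is at least $(1-\delta)^{n+1}$. Given this event, the labels are uniformly distributed over all such $n$-tuples, and the outputs are generated from the messages as in step 3. This description defines a law $P^*_\eta$ whether or not $(b,g)$ is typical. Put

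$$\ell(\eta)=E^*_\eta\min\big\{\big(N^{-1}\hat J(X_n;X_1,\ldots,X_M)-s(z_n)b(u_n)\big)^2,\ C\big\}.$$

By (2.13), for $\eta\in H$,

$$\frac{E\|\hat J-J\|^2}{\|J\|^2}\ge\frac{(1-\delta)^{n+1}}{(1+\delta)v_1}\,\ell(\eta).\tag{2.14}$$

Now draw $\eta$ at random. Draw the values of $b$ and $g$ independently from $\pi_t$ and $\pi_{t\sqrt\rho}$. Draw the shares uniformly subject to (2.11), and the keys independently and uniformly. Then $\eta\in H$ with probability at least $1-\delta$. If $\bar\ell$ denotes the mean of $\ell(\eta)$, it follows that

$$\max_{\eta\in H}\ell(\eta)\ge\bar\ell-C\delta.\tag{2.15}$$

To bound $\bar\ell$, condition on the labels $z_1,\ldots,z_n$, which are independent of $\eta$.

The $3n$ masked messages belong to distinct labels, none of which is among the $z_i$. Their keys therefore occur nowhere else in the data. Integrate these keys out, keeping the rest of $\eta$ fixed. The masked outputs are then independent, and an output with share vector $c$ has $Q_0$-density

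$$\frac{|W\cap(\{c\}\times\{1,\ldots,m\})|}{\delta m}.$$

Under $Q_0$ this density has mean $1$ and variance at most $1/(\delta m)$. Replace all masked outputs by independent draws from $Q_0$. This changes the joint law of $b$ and the data by at most $3n(\delta m)^{-1/2}\le\delta$ in total variation, and so it changes the expected loss by at most $C\delta$.

It remains to examine the messages $y_{z_1},\ldots,y_{z_n}$. Their keys are independent of $(b,g)$ and of the shares. Given $(b,g)$, the vectors $(c_{z_i}(A))_{i\le n}$ are independent for different $A\in\mathcal A$. If $A\not\subset\{z_1,\ldots,z_n\}$, the vector is uniform, because (2.11) involves a share that is not observed. If $A\subset\{z_1,\ldots,z_n\}$, its law depends on $(b,g)$ only through $F(A)$.

These values $F(A)$ are exactly the variables (2.6), with

$$\xi_i=s(z_i)b(u_i),\qquad\zeta_B=g(\{u_i:i\in B\})\prod_{i\in B}e_i .$$

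Since the $u_i$ are distinct and the laws $\pi_t$ are symmetric, $(\xi,\zeta)$ has the distribution of step 1. The modified data are thus conditionally independent of $\xi_n$ given $\mathbf F$. Any predictor based on them has truncated risk at least $r_C$. Hence $\bar\ell\ge r_C-C\delta$, and (2.14) and (2.15) give

$$\max_{\eta\in H}\frac{E\|\hat J-J\|^2}{\|J\|^2}\ge\frac{(1-\delta)^{n+1}}{1+\delta}\cdot\frac{r_C-2C\delta}{v_1}.$$

The numbers $C$, $r_C$ and $v_1$ were fixed before $\delta$. By (2.9), the right side exceeds $\omega$ for all sufficiently small $\delta$. This proves property 3. ∎

**Proof of theorem 1.3.** Let $n=2N$. Let $P_*$ and $E_*$ refer to a uniformly chosen ordered $N$-tuple $A$ of distinct indices from $\{1,\ldots,n\}$. For $d\in\mathbb R^n$ write

$$l_d=N^{-1}\sum_{i\in A}d_i,\qquad |d|_n^2=n^{-1}\sum_{i=1}^nd_i^2 .$$

Let $\bar d$ be the mean of the $d_i$, and put $p_r=\sum_i(d_i-\bar d)^r$. Then $l_d=\bar d+Z/n$, where $Z=\sum_i\epsilon_i(d_i-\bar d)$ and $\epsilon_i=\pm1$ according as $i\in A$ or not.

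The law of $Z$ is symmetric. We have $E_*\epsilon_1\epsilon_2=-1/(n-1)$ and $E_*\epsilon_1\epsilon_2\epsilon_3\epsilon_4=3/\{(n-1)(n-3)\}$, which give

$$E_*Z^2=\frac{np_2}{n-1},\qquad E_*Z^4=\frac{3n(n-2)p_2^2-2n^2p_4}{(n-1)(n-3)}.$$

Since $p_4\ge p_2^2/n$ and $n\ge4$, it follows that $E_*Z^4\le3(E_*Z^2)^2$. Consequently

$$E_*l_d^4\le3(E_*l_d^2)^2,\qquad E_*l_d^2=\bar d^{\,2}+\frac{p_2}{n(n-1)}\ge\frac{|d|_n^2}{n}.$$

For $d\neq0$ the Paley–Zygmund inequality now yields

$$P_*\Big(l_d^2>\frac{|d|_n^2}{16N}\Big)\ge P_*\Big(l_d^2>\frac18E_*l_d^2\Big)\ge\frac13\Big(\frac78\Big)^2>\frac14.\tag{2.16}$$

Given $X_1,\ldots,X_n$ and $a\in\mathbb R^n$, let $Q(a)$ be the smallest $y\ge0$ for which

$$P_*\big(|T_N(X_A)-\theta-l_a|>y\big)\le\tfrac18 .$$

For any $a$ and $a'$ we have $P_*(|l_{a-a'}|>Q(a)+Q(a'))\le\frac14$. Comparison with (2.16) gives

$$|a-a'|_n\le4N^{1/2}\{Q(a)+Q(a')\}.\tag{2.17}$$

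The function $Q$ is continuous and piecewise linear, jointly in $a$ and the finitely many values $T_N(X_A)$. By (2.17) it tends to infinity with $|a|_n$. Its lexicographically smallest minimizer therefore exists and is measurable.

Apply this rule to every permutation of the sample, restore the original order of the coordinates, and average the results. This produces a permutation equivariant vector $\hat a(X_1,\ldots,X_n)$ in the convex hull of the minimizers of $Q$. Define

$$\hat J(x)=\hat a_n(X_1,\ldots,X_{n-1},x).$$

Take $a=(J(X_1),\ldots,J(X_n))$. By (2.17) and convexity, $|\hat a-a|_n\le8N^{1/2}Q(a)$. By Markov's inequality,

$$P\big(N^{1/2}Q(a)>t\big)\le8P\big(N^{1/2}|T_N-\theta-S_N|>t\big).$$

By equivariance, the left side of (1.13) is the expectation of $n^{-1}\sum_i\min\{(\hat a_i-a_i)^2,c^2\}$. This average is at most $64t^2$ when $N^{1/2}Q(a)\le t$, and it never exceeds $c^2$. Inequality (1.13) follows. ∎

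## 3. ESTIMATING A NORMAL VARIANCE.

The models of theorem 1.2 are artificial and depend on $N$ and $M$. The need to double the sample, however, already appears in a classical problem.

Let $X_i$ be normal with unknown mean $\eta\in\mathbb R$ and variance $\theta>0$, and let $T_N$ be the unbiased sample variance. The score functions for $\theta$ and $\eta$ are uncorrelated. For fixed $\theta$, the observation $X_1$ is itself minimal sufficient for $\eta$, so $\Pi$ is the identity. We have

$$J(x)=(x-\eta)^2-\theta,\qquad N\sigma^2(T_N)-\|J\|^2=\frac{2\theta^2}{N-1}.\tag{3.1}$$

Let $n=M+1$, and give $\eta$ a centered normal prior with variance $s^2$. Given $X_1,\ldots,X_n$, the variable $X_n-\eta$ is normal with variance $w=(n/\theta+1/s^2)^{-1}$. Its conditional mean has second moment $\theta-w$. The Bayes risk for predicting $J(X_n)$ is therefore $4(\theta-w)w+2w^2$. Letting $s\to\infty$, we find that every estimator based on $M$ observations satisfies

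$$\sup_\eta E\|\hat J-J\|^2\ge\frac{2\theta^2(2n-1)}{n^2}.\tag{3.2}$$

The right side decreases in $n$. At $n=2N-3$ we have $(2n-1)(N-1)-n^2=N-2$. So for $N\ge3$ and $M\le2N-4$, the bound (3.2) exceeds the excess variance in (3.1). Thus the inequality

$$\sigma^2(T_N)\ge\frac1{NI}+\frac1NE\|\hat J-J\|^2\qquad\text{for all }\eta$$

fails for every estimator based on at most $2N-4$ observations. By corollary 1.1, it holds for an estimator based on $2N-1$ observations.

The normal family also shows that the correction in (1.8) cannot be reduced. Let $X_i$ be normal with mean $\theta+\eta$, $\eta\in\mathbb R$, and variance $1$. Let $T_N$ be the sample mean, whose bias is $\eta$. Then $J(x)=x-\theta-\eta$, and the Cramér–Rao bound is attained for every $\eta$. The same Bayes argument shows that every estimator of $J$ has maximal risk at least $1/(M+1)=\|J\|^2/(M+1)$. The estimator $\tilde J_2$ has exactly this risk.

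## REFERENCES.

[1] Beimel, A., Ishai, Y. and Kushilevitz, E. (2017). Ad hoc PSM protocols: secure computation without coordination. *Advances in Cryptology, EUROCRYPT 2017*. Cryptology ePrint Archive 2017/147.

[2] Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

[3] Bobrovsky, B.Z. and Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory* 22, 45–52.

[4] Dalalyan, A.S., Golubev, G.K. and Tsybakov, A.B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* 34, 169–201.

[5] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

[6] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

[7] Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15, 1548–1562.

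[8] Klaassen, C.A.J., van der Vaart, A.W. and van Zwet, W.R. (1988). On estimating a parameter and its score function, II. *Statistical Decision Theory and Related Topics IV*, Vol. 2. Springer, New York.

[9] Klaassen, C.A.J. and van Zwet, W.R. (1984). *On estimating a parameter and its score function.* Report MS-R8402, Centre for Mathematics and Computer Science, Amsterdam.

[10] Peng, W., Mentch, L. and Stefanski, L. (2021). Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

[11] Rousseeuw, P.J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

[12] Tukey, J.W. (1958). Bias and confidence in not-quite large samples (abstract). *Ann. Math. Statist.* 29, 614.
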